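# The loss in the spectral and nuclear norm bounds through contiguous tensor partitions

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a tensor is partitioned into subtensors, the Euclidean norm of the vector of their spectral norms bounds its spectral norm from above, and a dual inequality bounds its nuclear norm from below. These bounds, conjectured by Li and proved by Chen and Li and by Kong, ignore how the subtensors are arranged. We ask how large a factor is lost in this way for a given arrangement. For contiguous partitions (all index sets are intervals) of a fixed order $d$, we determine the loss up to a polylogarithmic factor by a covering number. We also compare it with the largest number $\nu$ of blocks no two of which meet a common fibre. For such partitions the squared loss equals $\nu$ when $d=2$, and lies between $c_d\nu^{d/(2d-2)}$ and $C_d\nu\log^d(2\nu)$ for every $d$. The lower bound is sharp up to the constant. In the upper bound the exponent of $\nu$ is sharp, and for $d\ge4$ the logarithmic factor cannot be replaced by a constant. Examples show that contiguity is needed.

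**Keywords:** spectral norm, nuclear norm, tensor partition, piercing of boxes

**MSC:** 15A60, 15A69, 52C17

## 1 Introduction

Fix $d\ge2$, write $[n]=\{1,\dots,n\}$, and let $\Omega=[n_1]\times\cdots\times[n_d]$. A tensor $\mathcal T\in\mathbb R^{n_1\times\cdots\times n_d}$ is a real array indexed by $\Omega$. A *grid* is a nonempty set $Y=Y_1\times\cdots\times Y_d\subseteq\Omega$, and the sets $Y_k$ are its *sides*. A *box* is a grid whose sides are intervals of integers. A mode-$k$ *fibre* is a grid with $Y_k=[n_k]$ whose other sides are single points.

Calligraphic letters stand for tensors and bold letters for vectors. We write $\log$ for the logarithm to base 2. The notation $A\lesssim B$ means that $A\le CB$ for a constant $C$ depending only on $d$.

**Definition 1.1.** *The spectral and nuclear norms of $\mathcal T$ are*
$$\|\mathcal T\|_\sigma=\max_{\|\mathbf x_1\|_2=\cdots=\|\mathbf x_d\|_2=1}\langle\mathcal T,\mathbf x_1\circ\cdots\circ\mathbf x_d\rangle,\qquad \|\mathcal T\|_\star=\max_{\|\mathcal X\|_\sigma\le1}\langle\mathcal T,\mathcal X\rangle,$$
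*where $\circ$ is the outer product.*

Both norms are NP-hard to compute for $d\ge3$; see [1]. Li [2] proposed estimating them from the pieces of a partition.

**Definition 1.2.** *A partition $P$ is a family of disjoint grids $B_j=I_{j1}\times\cdots\times I_{jd}$, $j\in[m]$, called blocks, whose union is $\Omega$. It is contiguous if every block is a box. The restriction of $\mathcal T$ to $B_j$ is denoted by $\mathcal T_j$.*

For every partition,
$$\|\mathcal T\|_\sigma\le\Big(\sum_{j=1}^m\|\mathcal T_j\|_\sigma^2\Big)^{1/2},\qquad \|\mathcal T\|_\star\ge\Big(\sum_{j=1}^m\|\mathcal T_j\|_\star^2\Big)^{1/2}.\tag{1}$$
Li proved this for partitions obtained by successive cuts and conjectured the general case. It was settled independently by Chen and Li [3] and by Kong [4]. Kong also tested the bounds on two contiguous partitions, one of them a pinwheel, and raised the problem of choosing a good partition.

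Rank-one tensors give equality in (1) for every partition [3], so the existence of a tight example does not distinguish one partition from another. We measure instead how far (1) can be from the best conclusion that the same data allow.

**Definition 1.3.** *For $\mathbf a\in\mathbb R^m_+$ let*
$$U(\mathbf a)=\max\{\|\mathcal T\|_\sigma:\|\mathcal T_j\|_\sigma\le a_j\ \forall j\},\qquad L(\mathbf a)=\min\{\|\mathcal T\|_\star:\|\mathcal T_j\|_\star\ge a_j\ \forall j\}.$$
*The spectral loss and the nuclear loss of $P$ are*
$$\kappa_\sigma=\sup_{\mathbf a\ne0}\frac{\|\mathbf a\|_2}{U(\mathbf a)},\qquad \kappa_\star=\sup_{\mathbf a\ne0}\frac{L(\mathbf a)}{\|\mathbf a\|_2}.$$

**Question 1.1.** *Which features of a partition determine its losses?*

The closest earlier work concerns partitions in which each mode is cut independently. For these, Li and Zhao [5] bounded $\|\mathcal T\|_\sigma$ by the spectral norm of the tensor of block norms. Here $1/\kappa_\sigma$ is the least ratio of the spectral norm to the Frobenius norm over nonnegative tensors. Cao, He, Li and Wang [6] found its order of magnitude, which is $n^{-d/4}$ when each mode has $n$ parts. We know of no published estimate of the losses for other arrangements. Our answer uses two combinatorial numbers.

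**Definition 1.4.** *The cost of a grid $Y$ is $c(Y)=1$ if $Y$ is a fibre, and $c(Y)=\sqrt{|Y|}$ otherwise. The covering number $\gamma$ of $P$ is the least total cost of a family of grids whose union meets every block. The rook number $\nu$ of $P$ is the largest number of blocks no two of which meet a common fibre.*

We prove that every contiguous partition satisfies
$$\frac{\gamma}{\log^{2d+3}(2\gamma)}\lesssim\kappa_\sigma^2\le\kappa_\star^2\le\gamma
\qquad\text{and}\qquad
\nu^{d/(2d-2)}\lesssim\kappa_\sigma^2\le\kappa_\star^2\lesssim\nu\log^d(2\nu),$$
and that $\kappa_\sigma^2=\kappa_\star^2=\nu$ if in addition $d=2$. None of these estimates involves the dimensions or the number of blocks. The lower bound in terms of $\nu$ has no logarithmic factor, and it extends the order of magnitude found in [6] for cubical formats to all contiguous partitions.

Section 2 collects the elementary tools. Section 3 contains the theorems, followed by four examples. Section 4 lists what remains open.

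## 2 Preliminaries

Two distinct blocks have disjoint sides in at least one mode. They meet a common fibre exactly when there is only one such mode.

A *product measure* is $\mu=\mu_1\times\cdots\times\mu_d$, where each $\mu_k$ is a probability measure on $[n_k]$. The first lemma is a direct consequence of the fact that subtensors of a rank-one tensor have rank at most one [4, Lemma 3.1]; compare also [3, 5].

**Lemma 2.1.** *For every partition, $1\le\kappa_\sigma\le\kappa_\star$ and*
$$U(\mathbf a)=\max_\mu\sum_{j=1}^m a_j\sqrt{\mu(B_j)},\tag{2}$$
*where $\mu$ runs over the product measures.*

*Proof.* Let $\mathcal W=\mathbf x_1\circ\cdots\circ\mathbf x_d$ with unit vectors $\mathbf x_k$, and let $\mu_k$ be given by the squared entries of $\mathbf x_k$. Then $\mathcal W_j$ has rank at most one and Frobenius norm $\sqrt{\mu(B_j)}$. So $\langle\mathcal T,\mathcal W\rangle\le\sum_ja_j\sqrt{\mu(B_j)}$ whenever $\|\mathcal T_j\|_\sigma\le a_j$ for all $j$. Equality holds for $\mathcal T_j=a_j\mathcal W_j/\|\mathcal W_j\|_F$, read as zero if $\mathcal W_j=0$. This proves (2), and the Cauchy–Schwarz inequality gives $\kappa_\sigma\ge1$.

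Suppose that $\|\mathcal T_j\|_\star\ge a_j$ for all $j$. Choose $\mathcal X$ with $\|\mathcal X_j\|_\sigma\le a_j$ and $\langle\mathcal T_j,\mathcal X_j\rangle\ge a_j^2$. Then $\|\mathbf a\|_2^2\le\langle\mathcal T,\mathcal X\rangle\le\|\mathcal T\|_\star U(\mathbf a)$. Hence $L(\mathbf a)U(\mathbf a)\ge\|\mathbf a\|_2^2$, and $\kappa_\sigma\le\kappa_\star$. □

The next fact is due to Gallai.

**Lemma 2.2.** *Every finite family of intervals has a pairwise disjoint subfamily whose set of right endpoints meets every member of the family. If all members have measure greater than $1/R$ under some probability measure, this subfamily has fewer than $R$ members.*

*Proof.* Choose an interval with the smallest right endpoint, discard all intervals containing that endpoint, and repeat. □

For $\mathbf q\in\mathbb R_+^m$, let $q[Y]$ be the sum of $q_j$ over the blocks that meet $Y$.

**Definition 2.1.** *The fractional covering number of $P$ is*
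$$g=\max\Big\{\sum_jq_j:\ \mathbf q\ge0,\ q[Y]\le c(Y)\text{ for every grid }Y\Big\}.\tag{3}$$

By linear programming duality, $g$ is also the least value of $\sum_Yw_Yc(Y)$ over weights $w_Y\ge0$ such that the grids meeting any given block have total weight at least 1. In particular, $1\le g\le\gamma$.

## 3 Main results

We begin with two lemmas on random sampling. Both use the device, familiar from Clarkson [7], of describing a bad configuration by a few of the sampled objects.

**Lemma 3.1.** *If $P$ is contiguous, then $\gamma\lesssim g\log(2g)$.*

*Proof.* Take optimal weights $w_Y$ and discard the grids of cost greater than $2g$. Their total weight is at most $1/2$. The remaining weight $W$ lies in $[1/2,g]$, and each side of a remaining grid is either all of $[n_k]$ or has at most $4g^2$ elements.

Draw $N=2d+\lceil AW\log(2g)\rceil$ of these grids independently, with probabilities $w_Y/W$. The constant $A$ is chosen below. A draw meets any given block with probability at least $1/(2W)$.

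Suppose that some block misses all the draws. Enlarge it to a maximal box $J_1\times\cdots\times J_d$ that misses them all. At each end of $J_k$ that is not an end of $[n_k]$, the next index belongs to a side $Y_k$ of a drawn grid with $Y_k\cap J_k=\emptyset$. That end is therefore specified by the number of the draw and a position within $Y_k$. So the box has one of at most $(4g^2N+1)^{2d}$ descriptions.

Fix a description and condition on the at most $2d$ draws that it names. If it then yields a box containing a block, the other draws all miss that box with probability at most
$$\big(1-1/(2W)\big)^{N-2d}\le(2g)^{-A/2}.$$
Since $N\le(2d+1+2A)g^2$, we can choose $A$, depending only on $d$, so that all blocks are met with probability greater than $1/2$. The expected total cost is at most $Ng/W\lesssim g\log(2g)$. By Markov's inequality, some outcome meets all blocks at no more than twice this cost. □

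Next we sample blocks. Let $\mathbf p$ be a probability vector on $[m]$ and let $N\ge2$. Draw $N$ blocks independently with law $\mathbf p$, and call the draws *samples*, counting repetitions. Let $a_j$ be the number of samples equal to $B_j$, so that $\|\mathbf a\|_2^2\ge N$.

Given a product measure $\mu$, a sample $B_j$ *contributes* $\sqrt{\mu(B_j)}$ to the sum in (2). If $\mu(B_j)>0$, its *shape* is the vector $\mathbf s\in\mathbb Z_{\ge0}^d$ defined by
$$2^{-s_k-1}<\mu_k(I_{jk})\le2^{-s_k},\qquad k\in[d].$$
Put $|\mathbf s|=\sum_ks_k$, and let $N_{\mathbf s}$ be the number of samples of shape $\mathbf s$. Together these contribute at most $N_{\mathbf s}2^{-|\mathbf s|/2}$.

Let $\Sigma$ be the set of shapes with all $s_k\le2\log N$. Then $|\Sigma|\lesssim\log^dN$, and the samples with shape outside $\Sigma$ contribute at most 1 in total. Dyadic counting of this kind goes back to Kahn and Szemerédi [8]; see [9] for sparse random tensors.

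**Lemma 3.2.** *Let $P$ be contiguous. With probability at least $6/7$, the following holds for every product measure, every shape $\mathbf s$ with $N_{\mathbf s}>0$, and every nonempty $K\subseteq[d]$. There is a grid $Y$, with $|Y_k|\le2^{s_k+1}$ for $k\in K$ and $Y_k=[n_k]$ for $k\notin K$, such that*
$$N_{\mathbf s}\le2Np[Y]+\log(16dN)\sum_{k\in K}2^{s_k+1}.\tag{4}$$

*Proof.* A nonempty set $D\subseteq[d]\times[N]$ describes a grid $Y$ as follows. The side $Y_k$ consists of the mode-$k$ right endpoints of the samples numbered $t$ with $(k,t)\in D$. If there is no such $t$, then $Y_k=[n_k]$.

Fix $D$ with $|D|=r$ and condition on the samples that it names. The number $Z$ of other samples that meet $Y$ satisfies $\mathbb E\,2^Z\le(1+p[Y])^N\le2^{2Np[Y]}$. Hence
$$\Pr\big(Z>2Np[Y]+r\log(8dN)\big)\le(8dN)^{-r}.$$
There are at most $(dN)^r$ sets $D$ of size $r$, and $\sum_{r\ge1}8^{-r}=1/7$. So with probability at least $6/7$, every described grid meets at most $2Np[Y]+|D|\log(16dN)$ samples, including the named ones.

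Now apply Lemma 2.2, in each mode $k\in K$, to the samples of shape $\mathbf s$. It gives a set $D$, with at most $2^{s_k+1}$ elements in mode $k\in K$ and none in the other modes, whose grid meets all these samples. □

We can now estimate the losses of each contiguous partition.

**Theorem 3.1.** *Every partition satisfies $\kappa_\sigma^2\le\kappa_\star^2\le\gamma$. If the partition is contiguous, then also*
$$\kappa_\sigma^2\gtrsim\frac{\gamma}{\log^{2d+3}(2\gamma)}.$$

*Proof.* We first prove the upper bound. Fix $\mathbf a\ge0$ and a family of grids attaining $\gamma$. Assign each block $B_j$ to a member $Y$ that meets it. Let $\mathcal E^j$ be a tensor whose only nonzero entry is a 1 placed in $B_j\cap Y$. Let $b_Y=\sum_{j\to Y}a_j^2$, the sum being over the blocks assigned to $Y$, and ignore the grids with $b_Y=0$.

If $Y$ is a fibre, put $\mathcal T^Y=\sum_{j\to Y}a_j\mathcal E^j$. This tensor has rank one and nuclear norm $\sqrt{b_Y}$. Otherwise put
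$$\mathcal T^Y=t\,\mathbf 1_Y+\sum_{j\to Y}\max\{a_j-t,0\}\,\mathcal E^j,\qquad t=\sqrt{\frac{b_Y}{4c(Y)}}.$$
The indicator tensor $\mathbf 1_Y$ has rank one and nuclear norm $c(Y)$, and $a_j-t\le a_j^2/(4t)$. So in both cases $\|\mathcal T^Y\|_\star\le\sqrt{c(Y)b_Y}$.

All these tensors are nonnegative. Their sum $\mathcal T$ therefore has an entry of size at least $a_j$ in $B_j$, and $\|\mathcal T_j\|_\star\ge a_j$. Thus
$$L(\mathbf a)\le\sum_Y\sqrt{c(Y)b_Y}\le\sqrt\gamma\,\|\mathbf a\|_2.$$

For the lower bound, let $\mathbf q$ attain (3). Take $\mathbf p=\mathbf q/g$ and $N=\lceil g\rceil+1\le3g$, and fix samples satisfying Lemma 3.2. Consider a product measure and a shape $\mathbf s$ with $N_{\mathbf s}>0$, whose largest entry is $s_l$.

- If $s_l\le|\mathbf s|/2$, take $K=[d]$. Then $q[Y]\le\sqrt{|Y|}\lesssim2^{|\mathbf s|/2}$.
- If $s_l>|\mathbf s|/2$, take $K=[d]\setminus\{l\}$. Then $Y$ is a union of at most $2^{|\mathbf s|-s_l+d-1}$ fibres, so again $q[Y]\lesssim2^{|\mathbf s|/2}$.

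In both cases $s_k\le|\mathbf s|/2$ for $k\in K$, and (4) gives $N_{\mathbf s}\lesssim2^{|\mathbf s|/2}\log N$. Summing the contributions over $\Sigma$, we obtain $U(\mathbf a)\lesssim\log^{d+1}N$ for the vector $\mathbf a$ of multiplicities. Hence $\kappa_\sigma^2\gtrsim g/\log^{2d+2}(2g)$. Lemma 3.1 and the inequality $g\le\gamma$ finish the proof. □

For matrices the losses can be found exactly. The factorization (5) in the proof is the entropy splitting of Csiszár, Körner, Lovász, Marton and Simonyi [10].

**Theorem 3.2.** *If $d=2$ and $P$ is contiguous, then $\kappa_\sigma=\kappa_\star=\sqrt\nu$.*

*Proof.* Let $S$ index $\nu$ blocks with pairwise disjoint row sets and pairwise disjoint column sets. By the Cauchy–Schwarz inequality, $\sum_{j\in S}\sqrt{\mu_1(I_{j1})\mu_2(I_{j2})}\le1$ for every product measure. So $U(\mathbf 1_S)\le1$ and $\kappa_\sigma^2\ge\nu$.

It remains to show that $L(\mathbf a)\le\sqrt\nu$ when $\|\mathbf a\|_2=1$. Choose a probability measure $\mu_1$ maximizing $\sum_{a_j>0}a_j^2\ln\mu_1(I_{j1})$. Put $x_j=a_j^2/\mu_1(I_{j1})$ if $a_j>0$, and $x_j=0$ otherwise. The derivative towards the point mass at any row $i$ is nonpositive. Therefore
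$$a_j^2=\mu_1(I_{j1})x_j,\qquad\sum_{j:\,i\in I_{j1}}x_j\le1\quad\text{for every row }i.\tag{5}$$
By Lemma 2.2, any family of blocks with pairwise disjoint column sets can be met by at most $\nu$ rows. By (5), its total $x$-weight is at most $\nu$.

Let $f(i)$ be the largest $x$-weight of such a family lying in the first $i$ columns, with $f(0)=0$. The numbers $w_i=f(i)-f(i-1)$ are nonnegative and have sum at most $\nu$. If $I_{j2}=\{l,\dots,r\}$, then $f(r)\ge f(l-1)+x_j$, that is, $\sum_{i\in I_{j2}}w_i\ge x_j$.

The rank-one matrix with entries $\sqrt{\mu_1(i)w_{i'}}$ thus has nuclear norm at most $\sqrt\nu$. Its $j$th block has nuclear norm at least $\sqrt{\mu_1(I_{j1})x_j}=a_j$. □

We turn to the rook number in higher order, and put
$$\theta=\frac d{2d-2}.$$
For $d\ge3$, a set $S$ of blocks with no two on a common fibre may have large $U(\mathbf 1_S)$. The next theorem selects a large part of $S$ on which $U$ is bounded.

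**Theorem 3.3.** *Let $d\ge3$ and let $P$ be contiguous. Let $S$ index $M\ge1$ blocks, no two of which meet a common fibre. Then some $S'\subseteq S$ satisfies $|S'|\gtrsim M^\theta$ and $U(\mathbf 1_{S'})\lesssim1$.*

*Proof.* We may assume that $M$ is large in terms of $d$, since otherwise a single block will do. Take $N=\lceil M^\theta\rceil$ samples with $\mathbf p$ uniform on $S$. Every fibre $F$ has $p[F]\le1/M$. Put $\eta=1/(4d-4)$ and $\Delta=8d$.

*Step 1: a second property of the samples.* Call a set of $\Delta$ samples a *$k$-cluster* if their mode-$k$ sides have a common index. Let $k\ne l$ be modes, and let $R$ be an integer with $1\le R\le M^\eta$. Call a grid $Y$ *admissible* for $(k,l,R)$ if $Y_k=[n_k]$, $Y_l=[n_l]$, and each other side consists of at most $R$ right endpoints of blocks in $S$. We claim that, with probability at least $1/2$:

$(\ast)$ For no $(k,l,R)$ and no grid $Y$ admissible for it do the samples meeting $Y$ contain $R$ disjoint $k$-clusters.

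Fix $(k,l,R)$. There are at most $M^{(d-2)R}$ admissible grids. The common index of a cluster can be taken to be a right endpoint of a block in $S$, so there are at most $M^R$ choices for the $R$ common indices. There are at most $N^{\Delta R}$ ways to choose which draws form the clusters.

A sample that meets $Y$ and contains a given mode-$k$ index meets one of at most $R^{d-2}$ given mode-$l$ fibres. This has probability at most $R^{d-2}/M$. Since $1-\theta=2(d-2)\eta$ and $(d-2)\eta\ge1/8$, we have $NR^{d-2}/M\le2M^{-1/8}$. The probability of failure for $(k,l,R)$ is therefore at most
$$\Big(M^{d-1}\big(2M^{-1/8}\big)^{\Delta}\Big)^R=\big(2^{\Delta}/M\big)^R.$$
Summing over $k,l,R$ proves the claim for large $M$.

Fix samples satisfying both $(\ast)$ and Lemma 3.2, and let $\mu$ be any product measure. Write $s_{(1)}\ge s_{(2)}\ge\cdots$ for the ordered entries of a shape. We bound the contributions in two ranges.

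*Step 2: shapes with $2^{s_{(3)}+1}\le M^\eta$.* Group these samples by the value $r=s_{(3)}$ and by the modes $k,l$ of the two largest entries, breaking ties arbitrarily. Fix a nonempty group and put $R=2^{r+1}$. In the modes other than $k,l$, all its sides have measure greater than $1/R$. By Lemma 2.2, one admissible grid meets every sample in the group.

Remove from the group a maximal family of disjoint $k$-clusters and a maximal family of disjoint $l$-clusters. By $(\ast)$, fewer than $2\Delta R$ samples are removed. Each contributes at most $2^{-3r/2}$, so together they contribute at most $4\Delta2^{-r/2}$.

Among the samples that remain, every mode-$k$ index lies in fewer than $\Delta$ sides. The $\mu_k$-measures of these sides therefore sum to at most $\Delta$, and the same holds in mode $l$. Each sample also has a third side of measure at most $2^{-r}$. By the Cauchy–Schwarz inequality, the remaining samples contribute at most $\Delta2^{-r/2}$.

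The sum of $5\Delta2^{-r/2}$ over all $r,k,l$ is $\lesssim1$.

*Step 3: shapes in $\Sigma$ with $2^{s_{(3)}+1}>M^\eta$.* Apply (4) with $K$ omitting only a mode of largest entry. With $u=|\mathbf s|-s_{(1)}$, the grid $Y$ is a union of at most $2^{u+d-1}$ fibres. Hence
$$N_{\mathbf s}2^{-|\mathbf s|/2}\lesssim M^\theta\min\{1,2^u/M\}\,2^{-|\mathbf s|/2}+2^{s_{(2)}-|\mathbf s|/2}\log M.\tag{6}$$
Since $|\mathbf s|\ge2s_{(2)}+s_{(3)}$, the second term is $\lesssim M^{-\eta/2}\log M$. As $|\Sigma|\lesssim\log^dM$, these terms sum to $\lesssim1$.

For the first term, put $v=\sum_k(s_{(1)}-s_k)=(d-1)s_{(1)}-u\ge0$. Then $|\mathbf s|=2\theta u+v/(d-1)$, so the first term of (6) equals
$$\min\big\{(M/2^u)^\theta,\ (2^u/M)^{1-\theta}\big\}\,2^{-v/(2d-2)}.$$
The pair $(u,v)$ determines $s_{(1)}$, and so arises from at most $(v+1)^d$ shapes. Because $0<\theta<1$, the sum of the minimum over $u$ is bounded by two geometric series. The series $\sum_v(v+1)^d2^{-v/(2d-2)}$ also converges. So the first terms sum to $\lesssim1$.

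All other samples contribute at most 1 in total. By (2), $U(\mathbf a)\lesssim1$. Let $S'$ be the support of $\mathbf a$. Then $U(\mathbf 1_{S'})\le U(\mathbf a)\lesssim1$. Finally, $a_j\le U(\mathbf a)$ for every $j$ and $\sum_ja_j=N$, so $|S'|\gtrsim N$. □

For the opposite estimate we adapt the divide-and-conquer method that Károlyi [11] used for piercing boxes by points.

**Lemma 3.3.** *If $P$ is contiguous, then $g\lesssim\nu\log^{d-1}(2\nu)$.*

*Proof.* Weight the blocks by a vector $\mathbf q$ attaining (3), and put $H=\lceil\log g\rceil$. In each mode $k\le d-1$, divide the blocks into *cells* as follows.

Start with the family of all blocks at level 0. Given a family at level $h<H$, let $z$ be a weighted median of its mode-$k$ right endpoints. The members whose mode-$k$ side contains $z$ form a cell of level $h$. The members entirely to the left of $z$ and those entirely to the right form two families at level $h+1$, each with at most half of the weight. The families that reach level $H$ are the cells of level $H$.

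Thus a cell of level less than $H$ has a common mode-$k$ index, and a cell of level $H$ has weight at most 1. Blocks in different cells of the same level have disjoint mode-$k$ sides.

The *type* of a block is the list of its levels in modes $1,\dots,d-1$. Fix a type. Among its remaining blocks, choose a block $B$ whose mode-$d$ right endpoint $x$ is smallest. Discard $B$ and all remaining blocks of that type that share a fibre with it, and repeat. No two chosen blocks share a fibre, so there are at most $\nu$ steps.

Consider the blocks discarded in one step that share a mode-$k$ fibre with $B$, including $B$ itself. They lie in the cell of $B$ in every mode $l\le d-1$ with $l\ne k$. If $k\ne d$, they also contain $x$ in mode $d$. Either one of these cells has level $H$, or a single mode-$k$ fibre meets all these blocks. In both cases their weight is at most 1.

Each step therefore discards weight at most $d$, and
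$$g\le d\,\nu\,(H+1)^{d-1}.$$
Since $(H+1)^{d-1}\lesssim\sqrt g$, this gives $g\lesssim\nu^2$. Hence $H+1\lesssim\log(2\nu)$, and the lemma follows. □

**Theorem 3.4.** *Every contiguous partition satisfies*
$$\nu^{d/(2d-2)}\lesssim\kappa_\sigma^2\le\kappa_\star^2\lesssim\nu\log^d(2\nu).\tag{7}$$

*Proof.* The lower bound follows from Theorem 3.2 if $d=2$, and from Theorem 3.3 with $M=\nu$ if $d\ge3$. By Theorem 3.1 and Lemmas 3.1 and 3.3,
$$\kappa_\star^2\le\gamma\lesssim g\log(2g)\lesssim\nu\log^d(2\nu).\qquad\square$$

We close the section with four examples. The first revisits Kong's pinwheel, the next two show the sharpness of (7), and the last concerns contiguity.

**Example 3.1.** In [4, Example 3.1], both slices of a $3\times3\times2$ tensor are divided according to the pattern
$$\begin{pmatrix}1&1&2\\4&5&2\\4&3&3\end{pmatrix}.$$
Any two blocks share a row or a column, so $\nu=1$. Placing the matrix constructed in Theorem 3.2 in the first slice, and zeros in the second, gives $\kappa_\sigma=\kappa_\star=1$. For this partition, (1) cannot be improved at any vector of block norms.

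**Example 3.2.** Partition $[n]^d$ into single entries. Then $\nu=n^{d-1}$, attained by the entries whose index sum is divisible by $n$. The grid $\Omega$ shows that
$$\kappa_\star^2\le\gamma\le n^{d/2}=\nu^{d/(2d-2)}.$$
So the lower bound in (7), and the size of $S'$ in Theorem 3.3, are sharp up to constants. For $d=3$, Theorem 3.3 says that every Latin square of order $n$, viewed as a set of triples, contains $\gtrsim n^{3/2}$ triples whose indicator tensor has bounded spectral norm.

The partition of $[n]\times[n]\times[1]\times\cdots\times[1]$ into single entries has $\kappa_\sigma^2=\nu=n$ by Theorem 3.2. So the exponent of $\nu$ in the upper bound is also sharp.

**Example 3.3.** We show that $\kappa_\sigma^2/\nu$ is unbounded over contiguous partitions of order 4. Adding modes of size one gives the same conclusion for every $d\ge4$.

Tomon [12, Theorem 1.2] proved that there are $n$ axis-parallel boxes in $\mathbb R^3$ whose intersection graph has clique number $\omega$ and independence number $\alpha$ both $O\big(\sqrt{n\log\log n/\log n}\big)$. Replacing coordinates by their ranks, we may take them to be boxes $Q_1,\dots,Q_n$ in $\{2,\dots,b-1\}^3$ for some $b$.

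Partition $[b]^3\times[n]$ layer by layer. In layer $t$ and in each of the first three modes, write $-$, $0$, $+$ for the indices before, in and after the side of $Q_t$. The blocks of the layer are $Q_t$, the boxes $\{-\}^3$ and $\{+\}^3$, and the three cyclic shifts of each of
$$\{-\}\times\{-,0\}\times\{0,+\},\qquad\{+\}\times\{0,+\}\times\{-,0\}.$$
These nine boxes are disjoint and cover all 27 sign patterns. Each block other than $Q_t$ contains a corner of $[b]^3$, and so meets one of eight fixed mode-4 fibres. Hence $\nu\le\alpha+8$.

Let $\mathbf a$ be the indicator vector of the blocks $Q_t\times\{t\}$. By (2) and the Cauchy–Schwarz inequality,
$$U(\mathbf a)^2\le\max_\mu\sum_t(\mu_1\times\mu_2\times\mu_3)(Q_t)\le\omega.$$
Therefore $\kappa_\sigma^2/\nu\ge n/(\omega(\alpha+8))\gtrsim\log n/\log\log n$.

**Example 3.4.** Without contiguity, the loss is not bounded by any function of $\nu$. Take a matrix with $n$ rows whose columns are indexed by the subsets of $[n]$ of size at most two. Split row $i$ into two blocks, according to whether the column contains $i$. Any two blocks share a row or a column, so $\nu=1$. Let $\mathbf a$ indicate the $n$ blocks whose columns contain the row index. Each column meets at most two of them, so $U(\mathbf a)^2\le2$ and $\kappa_\sigma^2\ge n/2$.

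The lower bounds also fail. Given partitions $P$ and $P'$ of order $d$, define $P[P']$ as follows. Its mode-$k$ indices are the pairs $(i,\varphi)$ with $i\in[n_k]$ and $\varphi:[m]\to[n_k']$. Its block $(j,h)$ has sides
$$\{(i,\varphi):i\in I_{jk},\ \varphi(j)\in I'_{hk}\}.$$
Taking products of extremal families shows that $\nu(P[P'])\ge\nu(P)\nu(P')$.

Given $\mathbf a=(a_{jh})$, let $\mu^j$ attain (2) for $P'$ at $(a_{jh})_h$, with value $b_j$. Let $\mu$ attain (2) for $P$ at $\mathbf b$. In each mode draw $i$ from $\mu_k$ and each $\varphi(j)$ from $\mu_k^j$, independently. Block $(j,h)$ then has measure $\mu(B_j)\mu^j(B_h')$, so
$$U_{P[P']}(\mathbf a)\ge U_P(\mathbf b)\ge\frac{\|\mathbf a\|_2}{\kappa_\sigma(P)\kappa_\sigma(P')}.$$

By [6, Theorem 3.1], nonzero nonnegative tensors with all $n_k\ge2$ satisfy $\|\mathcal T\|_\sigma\ge|\Omega|^{-1/4}\|\mathcal T\|_F$, and equality is possible only if $\sqrt{|\Omega|}$ is an integer. So the partition of $[2]^3$ into single entries has $\lambda:=\kappa_\sigma^2<\sqrt8$, while its rook number is 4. Its $t$-fold composition has $\kappa_\sigma^2\le\lambda^t$ and $\nu^{3/4}\ge8^{t/2}$.

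Moreover, $\gamma\ge\nu^{3/4}$ for every partition of order 3, because a grid $Y$ is covered by at most $c(Y)^{4/3}$ fibres. These compositions therefore violate the lower bounds of both Theorem 3.1 and Theorem 3.4.

## 4 Conclusions

For contiguous partitions of a fixed order, both losses in (1) equal $\sqrt\gamma$ up to a power of $\log(2\gamma)$. They stay bounded along a family of such partitions exactly when the rook number does, and for contiguous matrix partitions they equal $\sqrt\nu$.

The logarithmic factors are not settled. We do not know whether $\kappa_\sigma^2\gtrsim\gamma$ holds for all contiguous partitions. Nor do we know the least power of the logarithm in (7), or whether a logarithm is needed when $d=3$.
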